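# NEARLY TIGHT COMPLEXITY BOUNDS FOR MONOTONE VARIATIONAL INEQUALITIES WITH DECAYING JACOBIAN SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a continuously differentiable monotone operator on a Euclidean space, with one-sided Lipschitz constant $m$. Suppose that at every point the $j$-th singular value of its Jacobian is at most $s_j$. We count the evaluations of $F$ that a deterministic method needs to reach gap $\varepsilon$ in a variational inequality over a known convex subset of a ball of radius $R$. In high dimension, and up to logarithmic factors, the worst-case number is
$$\min_{j\ge1}\Big\{j+\frac{R^2}{\varepsilon}\min(s_j+m,\ js_j)\Big\}.$$
In particular, even a bound on the trace norm of every Jacobian improves the classical $1/N$ rate by at most logarithms. The faster rates known for bilinear problems survive when $m$ is small. The upper bound involving $s_j+m$ comes from Dong's long forward-backward step. It extends to $0\in F(x)+B(x)$ for every maximal monotone $B$ with domain in the ball, with resolvent evaluations counted as well.

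**Key words** monotone inclusion, splitting method, one-sided Lipschitz condition, singular values, oracle complexity.

**AMS subject classifications** 90C33, 47H05, 90C60

## 1 Introduction

We study the inclusion
$$0\in T(x):=F(x)+B(x) \tag{1}$$
in $H=\mathbb R^d$. Here $F:H\to H$ is monotone and continuously differentiable, and $B$ is maximal monotone with domain in $X=\{x:\|x\|\le R\}$. If $B$ is the normal cone operator $N_C$ of a closed convex set $C$, then (1) is a variational inequality. Accuracy is measured by
$$\operatorname{gap}(\bar x)=\sup\{\langle w,\bar x-z\rangle: z\in H,\ w\in T(z)\}.$$
For $B=N_C$, this equals $\max_{z\in C}\langle F(z),\bar x-z\rangle$ if $\bar x\in C$, and $+\infty$ otherwise.

Dong [3] extended the projection methods of [15,16] to monotone inclusions. His method computes $y=(I+\alpha B)^{-1}(x-\alpha F(x))$ and accepts the step size if
$$\alpha\langle F(x)-F(y),x-y\rangle\le(1-\rho)\|x-y\|^2. \tag{2}$$
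This test sees only the constant $m$ in
$$0\le\langle F(x)-F(y),x-y\rangle\le m\|x-y\|^2\qquad(x,y\in H). \tag{3}$$
Dong observed that it admits every step size for the skew operator of a linearly constrained convex program, whereas the step size of Tseng's method [17] is tied to the Lipschitz constant. This raises the question of when a small $m$ actually reduces the work.

It cannot do so without further assumptions, since skew operators with a flat spectrum are already as hard as general Lipschitz monotone ones [12]. We therefore assume that
$$\sigma_j(F'(x))\le s_j\qquad(x\in H,\ j\ge1), \tag{4}$$
where $s_1\ge s_2\ge\dots\ge0$ is any given sequence. The singular vectors may vary with $x$, and no modulus of continuity is imposed on $F'$. We may take $m\le s_1$. To keep the logarithms simple, we also assume $\|F(0)\|\le s_1R$. Put
$$D=\frac{R^2}{\varepsilon},\qquad Q=3+s_1D,\qquad \ell=\log Q,$$
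$$\mathcal N=\min_{j\ge1}\{j+D\min(s_j+m,\ js_j)\}. \tag{5}$$

Our main result is that $\mathcal N$ is the deterministic complexity of these variational inequalities, within a factor $O(\ell^2)$ on either side. The upper bound (Theorem 2.1) holds in every dimension, and the lower bound (Theorem 3.2) holds for $d\ge8\mathcal N$.

Formula (5) gives the price of the large singular values. If $m\le s_j$, the first $j-1$ of them add about $j$ evaluations to the count $s_jD$. If $m$ is unrestricted, they multiply that count by $j$. The constant in Dong's test determines the whole transition between these cases.

The choice $j=1$ corresponds to the classical bound $O(1+s_1D)$ of Nemirovski [9] and Monteiro and Svaiter [8]. For composite bilinear games whose matrix has Schatten $p$-norm at most $M$, with $p\ge1$, Karmarkar, O'Carroll and Sidford [5] need only $O((MD)^{p/(p+1)})$ matrix-vector products. Liu et al. [6] exploit spectral decay in minimization, for quadratics and for functions with a Lipschitz Hessian. Theorem 3.1 shows that the speedup of [5] does not extend to general monotone operators. Even for $p=1$, they require $MD$ evaluations up to logarithms, and returning derivatives does not help. Theorem 2.1(a) shows that the speedup does extend when $m$ is small enough.

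The arguments for matrices rely on one fixed subspace that carries the large singular values, and (4) supplies no such subspace. For example, the gradient $F$ of $\log\sum_i e^{x_i}$ has Jacobians of trace norm at most one. Yet at $x=\log(d-1)e_i$, the vector $F'(x)e_i$ is within $O(d^{-1/2})$ of $e_i/4$, so every coordinate direction is stiff somewhere. We show that a small $m$ prevents the stiff directions from moving. When they can move, we use them to reveal the solution only one coordinate at a time.

All results count oracle calls, and we make no claim about arithmetic cost. The upper bound involving $js_j$ is proved only for $B=N_C$ with $C$ known.

NOTATION. We write $\sigma_j(A)$ for the $j$-th largest singular value, which is zero beyond the rank, and $\|A\|_p=(\sum_j\sigma_j(A)^p)^{1/p}$. The projection onto $C$ is $P_C$, and $\operatorname{KL}$ is relative entropy. Constants in $O(\cdot)$ are absolute, and $c$ is a sufficiently large absolute constant. As in [3],
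$$J(x,\alpha)=(I+\alpha B)^{-1}(x-\alpha F(x)).$$

## 2 Methods and their complexity

Both methods use a Gaussian version of the center of gravity method (see [11]). They form their output by the certificate technique of [10].

Let $\gamma$ be a nondegenerate Gaussian measure on a Euclidean space, and let $Y$ be a closed convex set in that space. For a polyhedron $K$, put
$$\mathcal E(K)=\inf\{\operatorname{KL}(\nu\|\gamma):\ \nu(K)=1,\ \text{the mean of }\nu\text{ lies in }Y\}.$$
If $Y$ meets the interior of $K$, the infimum is finite. It is then attained, because the sublevel sets of $\operatorname{KL}(\cdot\|\gamma)$ are weakly compact and have bounded second moments. The minimizer is unique by strict convexity. We call its mean the *center* of $K$. If $Y$ is the whole space, then $\mathcal E(K)=-\log\gamma(K)$ and the center is the Gaussian centroid.

Fix an integer $j$ with $1\le j\le1+s_1D$. Every minimizer in (5) lies in this range.

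**Algorithm 1** (any $B$)

Step 0. Set
$$N=\lceil c^2\ell^2(j+D(s_j+m))\rceil,\qquad \alpha=c\ell D/N,\qquad\tau^2=5R^2/N.$$
Let $\gamma$ have mean $0$ and covariance $\tau^2I$, and let $Y=K_0=H$.

Step 1. For $k=1,\dots,N$, let $x^k$ be the center of $K_{k-1}$ and compute
$$y^k=J(x^k,\alpha),\qquad g^k=\alpha^{-1}(x^k-y^k)-F(x^k)+F(y^k).$$
If $g^k=0$, return $y^k$. Otherwise set $K_k=K_{k-1}\cap\{z:\langle g^k,z-x^k\rangle\le0\}$.

Step 2. Choose convex weights $\lambda_k$ minimizing
$$\max_{z\in X}\sum_k\lambda_k\langle g^k,y^k-z\rangle, \tag{6}$$
and return $\bar x=\sum_k\lambda_ky^k$.

The vector $\alpha g^k$ is the search direction of [3]. Since $\alpha m\le1/2$, the test (2) holds with $\rho=1/2$, although $\alpha s_1$ may be very large.

**Algorithm 2** ($B=N_C$)

Step 0. Set $t=\max\{10^6s_j,1/D\}$ and $N=\lceil cj\ell\rceil$. Choose $x^0\in C$ and set $i=1$.

Step 1. Put $G(y)=F(y)/t+y-x^{i-1}$, $a=x^{i-1}$ and $r=2R$.

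Step 2. Work in $H\times\mathbb R$ with $Y=C\times\{0\}$. Put $\tau^2=20r^2/N$, and let $\gamma$ have mean $(a,0)$ and covariance $\operatorname{diag}(\tau^2I,Q^2R^4)$. Starting from the whole space, repeatedly compute the center $(y^k,0)$ of the current polyhedron and intersect that polyhedron with
$$\{(z,\omega):\langle G(y^k),z-y^k\rangle\le\omega\}.$$
Stop cutting once there are convex weights $\lambda_k$ such that
$$\sum_k\lambda_k\langle G(y^k),y^k-z\rangle\le r^2/4\quad\text{for all }z\in C\text{ with }\|z-a\|\le r. \tag{7}$$
Replace $a$ by $\sum_k\lambda_ky^k$ and $r$ by $r/2$.

Step 3. If $r>R/(24tDQ)$, go to Step 2. Otherwise put $x^i=P_C(a-G(a)/Q)$. If $i<4tD$, increase $i$ by one and go to Step 1. Otherwise return the average of $x^1,\dots,x^i$.

The outer loop of Algorithm 2 is an inexact proximal point method [14].

**Theorem 2.1** Suppose that (3) and (4) hold with $m\le s_1$.

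(a) For every maximal monotone $B$ with domain in $X$, Algorithm 1 returns a point of gap at most $\varepsilon$. It uses $O(\ell^2(j+D(s_j+m)))$ evaluations of $F$ and of the resolvent of $B$.

(b) If $B=N_C$ with $C\subset X$, and $\|F(0)\|\le s_1R$, then Algorithm 2 returns a point of gap at most $\varepsilon$. It uses $O(\ell^2(j+Djs_j))$ evaluations of $F$.

The proof needs three lemmas.

**Lemma 2.1** Let $K'=K\cap\Pi$, where $\Pi$ is a closed half-space whose boundary contains the center of $K$. Then $\mathcal E(K')\ge\mathcal E(K)+2/5$. If $Y$ is the whole space, then also $\mathcal E(K')\le\mathcal E(K)+1$.

*Proof.* Let $\nu$ attain $\mathcal E(K)$. Its mean is interior to $K$, and it minimizes relative entropy among the measures on $K$ with that mean. Hence it is an exponential tilt of $\gamma$ restricted to $K$, and is log-concave. Grünbaum's inequality for log-concave densities [7] says that every half-space containing the mean has measure at least $1/e$. Thus $1/e\le\nu(\Pi)\le1-1/e$, and the second assertion follows.

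The measures admissible for $K$ form a convex set. So, for any $\nu'$ admissible for $K'$, Csiszár's projection inequality [2] gives
$$\operatorname{KL}(\nu'\|\gamma)-\operatorname{KL}(\nu\|\gamma)\ge\operatorname{KL}(\nu'\|\nu).$$
The right side is at least $-\log\nu(\Pi)>2/5$. ∎

The next lemma turns the pointwise condition (4) into a statement about one fixed subspace. Its first two steps are related to Reimann's estimates for vector fields [13] and to Kalton's logarithmic bound for almost isometries [4].

**Lemma 2.2** Assume (3) and (4), and let $\Theta\ge1$. For $k=1,\dots,N$, suppose that $\|x^k\|\le\varrho$ and $\varrho/\Theta\le\|x^k-y^k\|\le\varrho$. Put
$$q^k=\frac{F(x^k)-F(y^k)}{\|x^k-y^k\|}.$$
Then there is a subspace $V$ with $\dim V<2j$ such that
$$\operatorname{dist}(q^k,V)\le s_j+O(m\log(2N\Theta))\qquad\text{for all }k.$$

*Proof.* Replacing $F$ by $F(\varrho\,\cdot)/\varrho$, we may take $\varrho=1$.

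*Step 1: comparing difference quotients.* Fix $x$ and put $\beta(a,v)=\langle F(x+a)-F(x),v\rangle$. Then
$$\beta(a,v)+\beta(v,a)=\beta(a,a)+\beta(v,v)-\langle F(x+a)-F(x+v),a-v\rangle.$$
By (3), this has absolute value at most $4mr^2$ when $\|a\|,\|v\|\le r$. Moreover, $\beta(v,a)$ is linear in $a$. Apply the estimate to $a$, $b$ and $a+b$, and maximize over $\|v\|=\|a\|+\|b\|$. This gives
$$\|F(x+a+b)-F(x+a)-F(x+b)+F(x)\|\le12m(\|a\|+\|b\|).$$
For a unit vector $e$, let $q_e(x,r)=(F(x+re)-F(x))/r$. The last inequality, used at the origin, shows that
$$\|q_e(x,r)-q_e(0,r)\|\le24m\qquad(r\ge\|x\|).$$
Applying the estimate for $\beta$ to $re$ and $r'e$, with $\|v\|=r'$, similarly gives
$$\|q_e(x,r')-q_e(x,r)\|\le12m\qquad(r\le r'\le2r).$$
Now change the length from $r$ to $1+\|x\|$, move the base point to $0$, and change the length to $1$. We obtain
$$\|q_e(x,r)-q_e(0,1)\|=O(m)\big(1+|\log r|+\log(1+\|x\|)\big). \tag{8}$$

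*Step 2: linearizing on a subspace.* For a subspace $W$, let $\xi$ be a standard Gaussian vector in $W$ and put $A_W=\mathbb E F'(\xi)$. Given a unit vector $e\in W$, write $\xi=\xi'+ue$ with $\xi'\perp e$. Integration by parts in $u$ gives
$$A_We=\mathbb E\big[u(F(\xi'+ue)-F(\xi'))\big]=\mathbb E\big[u^2q_e(\xi'+\min(u,0)e,\ |u|)\big].$$
Since $\mathbb Eu^2=1$, (8) yields
$$\|A_We-q_e(0,1)\|=O(m\log(2\dim W)). \tag{9}$$
Let $U$ be the span of the unit vectors $e^k=(x^k-y^k)/\|x^k-y^k\|$. By (8) and (9), $\|q^k-A_Ue^k\|=O(m\log(2N\Theta))$. Let $V$ be spanned by the leading left singular vectors of $A_U|_U$, up to $2j-1$ of them. It remains to prove that
$$\sigma:=\sigma_{2j}(A_U|_U)\le s_j+O(m\log 2N).$$

*Step 3: bounding $\sigma$.* Suppose $\sigma>0$. Choose $W_0\subset U$ of dimension $2j$ on which $\|A_Ue\|\ge\sigma\|e\|$. Put $W=W_0+A_UW_0$, so that $\dim W\le4j\le2N$. Let $f=P_WF|_W$, and take expectations under the standard Gaussian measure on $W$. Applying (9) to both $U$ and $W$, for $e\in W_0$, gives
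$$\sigma_{2j}(\mathbb Ef')\ge\sigma-O(m\log2N).$$

We use the Gaussian Korn inequality (see [1]),
$$\mathbb E\|f'-\mathbb Ef'\|_2^2\le4\,\mathbb E\|\operatorname{sym}f'\|_2^2,$$
where $\operatorname{sym}$ denotes the symmetric part. To recall its proof, let $f_0$ be $f$ minus its Hermite components of degrees $0$ and $1$. Then $\mathbb E\|f_0'\|_2^2\ge2\mathbb E\|f_0\|^2$, and integration by parts gives
$$\mathbb E\|f_0\|^2+\mathbb E\operatorname{tr}(f_0'f_0')=\mathbb E(\langle\xi,f_0\rangle-\operatorname{div}f_0)^2\ge0.$$
Therefore
$$2\mathbb E\|\operatorname{sym}f_0'\|_2^2=\mathbb E\|f_0'\|_2^2+\mathbb E\operatorname{tr}(f_0'f_0')\ge\tfrac12\mathbb E\|f_0'\|_2^2.$$
The inequality follows because $f_0'=f'-\mathbb Ef'$.

By (3), $\|\operatorname{sym}f'\|_2^2\le4jm^2$. So at some point $x$ we have $\|f'(x)-\mathbb Ef'\|_2\le4m\sqrt j$, and hence $\sigma_{j+1}(f'(x)-\mathbb Ef')\le4m$. Weyl's inequality and (4) give $\sigma_{2j}(\mathbb Ef')\le s_j+4m$, as required. ∎

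**Lemma 2.3** Under the assumptions of Theorem 2.1(b), let $y^*$ solve $0\in G(y)+N_C(y)$. If $\|a-y^*\|\le r$ on entering Step 2 of Algorithm 2, then that step makes at most $N$ cuts, and its new point is within $r/2$ of $y^*$.

*Proof.* Strong monotonicity gives $\langle G(y^k),y^k-y^*\rangle\ge\|y^k-y^*\|^2$. So (7) with $z=y^*$ proves the distance estimate.

Put $\varphi(z)=\max_k\langle G(y^k),z-y^k\rangle$. As long as (7) cannot be met, the minimax theorem provides $u\in C$ with
$$\|u-a\|\le r,\qquad\varphi(u)<-r^2/4.$$
The point $(u,0)$ is interior to the current polyhedron, so the next center exists. Suppose that this is still the case after $N$ cuts. By Lemma 2.1, the resulting polyhedron $K$ has $\mathcal E(K)\ge2N/5$. We construct an admissible measure with smaller relative entropy.

*Reduction of dimension.* Let $U$ be the span of $a,u,y^*$ and all $y^k,G(y^k)$. Its dimension $n$ is at most $3N$. Replace $G$ by $P_UG|_U$ and $C$ by $C\cap U$. This changes neither $y^*$ nor the cuts. The map $G$ is $Q$-Lipschitz, $G-I$ is monotone, and $\sigma_j(G'-I)\le10^{-6}$. The $i$-th singular value of $I-(G')^{-1}$ is at most $\min\{1,\sigma_i(G'-I)\}$. Consequently, at every point,
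$$\log\det G'\le\Delta,\qquad\operatorname{tr}(I-(G')^{-1})\le\Delta,\qquad\text{where }\Delta=j\ell+10^{-6}n. \tag{10}$$
For large $c$, we have $\Delta+\log N\le10^{-5}N$.

*A randomly perturbed solution.* Let $\xi$ be centered Gaussian in $U$ with covariance $\tau^2I$. The map $b\mapsto\mathbb EG^{-1}(b+\xi)$ is continuous and strongly monotone, so it has a continuous inverse on $U$. The variational inequality for this inverse over the compact set $C$ has a solution. Hence there is $b\in U$ such that $z=G^{-1}(b+\xi)$ satisfies
$$\bar z:=\mathbb Ez\in C,\qquad\langle b,y-\bar z\rangle\ge0\quad(y\in C).$$
Write $\zeta=z-\bar z$. For $y\in C$ and $v=y-\bar z$, strong monotonicity gives
$$\begin{aligned}\langle G(y),z-y\rangle&\le\langle b+\xi,\zeta-v\rangle-\|\zeta-v\|^2\\&\le\langle b,\zeta\rangle+\langle\xi-\zeta,\zeta\rangle+\big(\langle2\zeta-\xi,v\rangle-\|v\|^2\big).\end{aligned} \tag{11}$$
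The first term has mean zero. For the second, integration by parts and (10) give
$$\mathbb E\langle\xi-\zeta,\zeta\rangle\le\mathbb E\langle\xi-\zeta,\xi\rangle=\tau^2\,\mathbb E\operatorname{tr}(I-G'(z)^{-1})\le\tau^2\Delta.$$
Call the third term $Z_y$. Since $G^{-1}$ is a resolvent, $2\zeta-\xi$ is a nonexpansive function of $\xi$, and it has mean zero. Gaussian concentration gives $\mathbb E\exp(2Z_y/\tau^2)\le1$. Thus $\mathbb E\max_kZ_{y^k}\le\frac12\tau^2\log N$, and
$$\mathbb E\varphi(z)\le\tau^2(\Delta+\log N)\le2\cdot10^{-4}r^2.$$
Taking expectations in (11) with $y=y^*$ also gives $\|\bar z-y^*\|^2\le\tau^2\Delta\le r^2$.

*The admissible measure.* Put $z'=0.99z+0.01u$. Then $\mathbb Ez'\in C$ and $\|\mathbb Ez'-a\|\le2r$. By convexity, $h:=-\mathbb E\varphi(z')\ge r^2/500$. Let $\omega$ be $\varphi(z')$ plus an independent variable uniform on $[0,2h]$. Then $(z',\omega)$ lies in $K$ and has its mean in $Y$. Add to $z'$ an independent centered Gaussian vector in $U^\perp$ with covariance $\tau^2I$. This preserves both properties and contributes no relative entropy.

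Since $G^{-1}$ is nonexpansive, $\mathbb E\|\zeta\|^2\le n\tau^2$. By the change of variables formula, the contribution of $z'$ to the relative entropy is therefore at most
$$\mathbb E\log\det G'(z)-n\log0.99+\frac{(2r)^2}{2\tau^2}\le\frac N5.$$
The conditional contribution of $\omega$ is
$$\log\frac{\sqrt{2\pi}\,QR^2}{2h}+\frac{\mathbb E\omega^2}{2Q^2R^4}.$$
We have $\|G(y^k)\|\le2QR$ and $\mathbb E\|z'\|^2=O(R^2)$, so the last term is $O(1)$. Also $r>R/(24tDQ)$ and $tD\le10^6Q$, so the first term is $O(\ell)$. Hence $\mathcal E(K)\le N/5+O(\ell)<2N/5$ for large $c$, a contradiction. ∎

*Proof of Theorem 2.1.* *Part (a).* The definition of $J$ gives $g^k\in T(y^k)$, so an early return is an exact solution. Otherwise, by monotonicity, the gap of the output is at most the optimal value of (6). Suppose this value exceeds $\varepsilon$. By the minimax theorem, some $u\in X$ satisfies $\langle g^k,y^k-u\rangle>\varepsilon$ for all $k$.

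Put $r_k=\|x^k-y^k\|>0$. Inequality (2) with $\rho=1/2$ gives
$$\langle g^k,x^k-u\rangle\ge\mu_k:=\varepsilon+\frac{r_k^2}{2\alpha}.$$
Thus $K_N$ contains $u+\tau Z$, where
$$Z=\{v:|\langle a^k,v\rangle|\le1\text{ for all }k\},\qquad a^k=\tau g^k/\mu_k.$$
Let $r_*=\sqrt{2\alpha\varepsilon}$ and $\eta=\tau/r_*$, so that $\eta^2=5/(2c\ell)\le1$. With $e^k$ and $q^k$ as in Lemma 2.2,
$$a^k=\eta\,\frac{2r_*r_k}{r_*^2+r_k^2}\,(e^k-\alpha q^k).$$
Step 0 ensures that
$$1+\alpha s_1\le Q,\qquad\alpha(s_j+m)\le\frac1{c\ell},\qquad\log N=O(\ell+\log c).$$
In particular, $\|a^k\|\le Q$ for all $k$, and $\|a^k\|\le2\eta$ whenever $r_k/r_*\notin[1/Q,Q]$.

For the remaining indices we use Lemma 2.2. A measure with mean $x$ has relative entropy at least $\|x\|^2/(2\tau^2)$ with respect to $\gamma$. So Lemma 2.1 gives $\|x^k\|\le\tau\sqrt{2N}$. We may therefore take $\varrho=(Q+\sqrt{2N})r_*$ and $\Theta=Q(Q+\sqrt{2N})$. For large $c$, this yields a subspace $V$ with $\dim V<2j$ and
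$$\alpha\operatorname{dist}(q^k,V)\le\frac{O(\ell+\log c)}{c\ell}\le1$$
at those indices. Hence $\operatorname{dist}(a^k,V)\le2\eta$ for every $k$.

Let $\xi$ be standard Gaussian in $H$. The event that $|\langle a^k,P_{V^\perp}\xi\rangle|\le1/2$ for all $k$ has probability at least $1-2Ne^{-c\ell/80}\ge1/2$. The independent event $\|P_V\xi\|\le1/(2Q)$ has probability at least $(10jQ)^{-2j}$, as one sees by confining each coordinate to $[-1/(4jQ),1/(4jQ)]$. Together these events imply $\xi\in Z$. Since $Z$ is symmetric,
$$\gamma(K_N)\ge\gamma(u+\tau Z)\ge e^{-\|u\|^2/(2\tau^2)}\,\mathbb P(\xi\in Z)\ge e^{-N/10-O(j\ell)}.$$
Lemma 2.1 gives $\gamma(K_N)\le e^{-2N/5}$. For large $c$, these bounds contradict each other.

*Part (b).* By Lemma 2.3, each outer iteration uses $O(\ell)$ passes through Step 2, and so $O(j\ell^2)$ evaluations. It ends with $\|a-y^*\|\le r\le R/(24tDQ)$.

The map $y\mapsto P_C(y-G(y)/Q)$ is $2$-Lipschitz and fixes $y^*$, so $\|a-x^i\|\le3r$. The vector
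$$v^i=Q(a-x^i)-G(a)+G(x^i)$$
belongs to $G(x^i)+N_C(x^i)$ and has norm at most $6Qr$. Hence $g^i=t(v^i+x^{i-1}-x^i)$ belongs to $T(x^i)$. For $z\in C$,
$$\langle F(z),x^i-z\rangle\le\langle g^i,x^i-z\rangle\le\frac\varepsilon2+\frac t2\big(\|x^{i-1}-z\|^2-\|x^i-z\|^2\big).$$
Averaging over the $\lceil4tD\rceil=O(1+s_jD)$ outer iterations proves the claim. ∎

## 3 Lower bounds

In this section $B=N_X$. A method is any deterministic rule that chooses its queries in $H$, and finally its output, from the previous answers. We hide coordinates by the resisting oracle argument of [11]. The new ingredient is a monotone map that reveals one coordinate per query and has Jacobians of only logarithmic trace norm.

**Theorem 3.1** Let $M>0$, $n\ge\max\{N+1,2\}$, $d\ge2n$ and $\kappa=1+\log(1+n^2)$. For every deterministic method making $N$ queries, there is a $C^\infty$ monotone operator $F$ with
$$\|F(0)\|\le MR,\qquad\operatorname{rank}F'(x)\le n,\qquad\|F'(x)\|_1\le M\quad(x\in H),$$
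on which the output $\bar x$ satisfies
$$\operatorname{gap}(\bar x)\ge\frac{MR^2}{80\,n\kappa^2}.$$
This remains true if each query returns all derivatives of $F$ at the query point.

*Proof.* *Step 1: a map on the simplex.* Let $\delta=n^{-2}$, and define $h$ on $[0,1]$ by
$$h(0)=0,\qquad h'(a)=\log\frac{a+\delta}{1+\delta}-1.$$
Then $-\kappa\le h'\le-1$ and $-\kappa a\le h(a)\le-a$. For $\lambda$ in the probability simplex $\Sigma\subset\mathbb R^n$, put $t_i=1/n+\sum_{l>i}\lambda_l$ for $0\le i\le n$, and
$$\Psi_i(\lambda)=\lambda_i+t_ih'(\lambda_i)-\sum_{l<i}h(\lambda_l)+\frac{2\kappa i}{n}\qquad(1\le i\le n).$$
We need three properties of $\Psi$. The first is
$$-\tfrac32\kappa\le\Psi_i\le3\kappa. \tag{12}$$

Second, for $i<l$ we have $\partial_l\Psi_i=h'(\lambda_i)=-\partial_i\Psi_l$. The symmetric part of $\Psi'$ is therefore $W^{-1}$, where $W$ is diagonal with entries
$$w_i=\frac{\lambda_i+\delta}{t_{i-1}+\delta}\le1.$$
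Since $w_i\le\lambda_i/t_{i-1}+1/n\le\log(t_{i-1}/t_i)+1/n$, the sum telescopes and
$$\operatorname{tr}W\le\log(n+1)+1\le\kappa. \tag{13}$$

Third, suppose that $l\ge2$ and $\lambda_i=0$ for all $i>l$. Then $t_l=1/n$, and
$$\Psi_l-\Psi_{l-1}=\lambda_l-\big(\lambda_{l-1}+h(\lambda_{l-1})\big)-t_{l-1}h'(\lambda_{l-1})+\frac{h'(\lambda_l)+2\kappa}{n}\ge\frac\kappa n. \tag{14}$$

*Step 2: the inverse map.* The map $\Psi$ is strongly monotone on $\Sigma$. So for each $v\in\mathbb R^n$ there is a unique $\lambda=\Lambda(v)\in\Sigma$ with
$$\langle\Psi(\lambda)-v,\mu-\lambda\rangle\ge0\qquad(\mu\in\Sigma). \tag{15}$$
Adding the inequalities for two arguments $v,v'$ gives
$$\langle v'-v,\lambda'-\lambda\rangle\ge\langle\Psi(\lambda')-\Psi(\lambda),\lambda'-\lambda\rangle\ge\|\lambda'-\lambda\|^2.$$
Thus $\Lambda$ is monotone and nonexpansive. Where $A=\Lambda'(v)$ exists, the first inequality implies $\langle e,Ae\rangle\ge\|W^{-1/2}Ae\|^2$ for all $e$. By the Cauchy–Schwarz inequality, $\|W^{-1/2}Ae\|\le\|W^{1/2}e\|$. Hence $A=W^{1/2}OW^{1/2}$ for a matrix $O$ of norm at most one, and (13) gives
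$$\|A\|_1\le\|W^{1/2}\|_2^2\le\kappa.$$

Next suppose that $|v_i|\le1/(2n)$ for all $i\ge k$, and let $l$ be the last index with $\lambda_l>0$. If $l>k$, then (15) gives $\Psi_l-\Psi_{l-1}\le v_l-v_{l-1}\le1/n$, contrary to (14). So $\Lambda(v)$ is supported on $\{1,\dots,k\}$. It then solves (15) on that face of $\Sigma$, and depends only on $v_1,\dots,v_k$.

Finally, taking $\mu$ in (15) to be the last vertex and using (12), we get $\langle\Lambda(v),v\rangle\ge v_n-\frac92\kappa$.

Convolve $\Lambda$ with a smooth probability density supported in $[-1/(4n),1/(4n)]^n$. The result $\tilde\Lambda$ is smooth and monotone, takes values in $\Sigma$, and satisfies
$$\|\tilde\Lambda'(v)\|_1\le\kappa,\qquad\langle\tilde\Lambda(v),v\rangle\ge v_n-5\kappa. \tag{16}$$
Near any point with $v_k=\dots=v_n=0$, it is supported on the first $k$ coordinates and depends only on them.

*Step 3: hiding the coordinates.* Put $R_0=20\kappa\sqrt n$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_n$, define
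$$F(x)=\frac{MR}{\kappa R_0}\,U\tilde\Lambda\Big(\frac{R_0}{R}U^Tx\Big).$$
This operator has the stated bounds. When the $k$-th query arrives, choose $u_k$ orthogonal to the first $k$ queries and to $u_1,\dots,u_{k-1}$. All later columns will also be orthogonal to this query. By Step 2, $F$ is then determined near it by $u_1,\dots,u_k$, so the answers are consistent. After the method stops, choose the remaining columns orthogonal to all queries and to $\bar x$. This is possible because $d\ge2n$.

We may assume $\bar x\in X$. The point
$$z=\frac{\bar x}2-\frac{R}{2\sqrt n}\sum_iu_i$$
lies in $X$. For $v=(R_0/R)U^Tz$, we have $v_n=-10\kappa$ and $(R_0/R)U^T(\bar x-z)=v+20\kappa\mathbf 1$. By (16),
$$\langle F(z),\bar x-z\rangle\ge\frac{MR^2}{\kappa R_0^2}(-15\kappa+20\kappa)=\frac{MR^2}{80\,n\kappa^2}.\qquad∎$$

**Theorem 3.2** Let $d\ge8\mathcal N$. Suppose that a deterministic method reaches gap at most $\varepsilon$ within $N$ evaluations, for every $F$ satisfying (3), (4) and $\|F(0)\|\le s_1R$. Then
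$$\mathcal N=O((N+1)\ell^2).$$

*Proof.* We may assume $N<\mathcal N$. Let $n$ be the odd number in $\{N+2,N+3\}$. Then $d\ge2n$, and $\kappa=O(\ell)$ because $\mathcal N\le1+s_1D$.

We first use a skew chain of the classical kind (cf. [12]). For orthonormal $u_1,\dots,u_n$, let
$$F(x)=\beta u_1+\frac{s_n}2\sum_{i=1}^{n-1}\big(\langle u_{i+1},x\rangle u_i-\langle u_i,x\rangle u_{i+1}\big),\qquad\beta=\frac{s_nR}{2\sqrt n}.$$
Its Jacobian is skew, with norm at most $s_n$ and rank at most $n$, so $F$ is admissible. Fix $u_1$. At the $k$-th query, choose $u_{k+1}$ orthogonal to the earlier columns and to the first $k$ queries. Complete the columns as before, so that $\langle u_n,\bar x\rangle=0$.

Put $a=\langle u_1,\bar x\rangle$. The coefficients of $F(\bar x)$ with odd index sum to $\beta$, and those with even index sum to $-s_na/2$. Thus $\sqrt n\|F(\bar x)\|\ge\beta+s_n|a|/2$, and
$$\operatorname{gap}(\bar x)=\beta a+R\|F(\bar x)\|\ge\frac{R\beta}{\sqrt n}=\frac{s_nR^2}{2n}.$$
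It follows that $s_nD\le2n$.

Now put $M=\min\{m,\min_{j\le n}js_j\}$. If $M>0$, the operator of Theorem 3.1 is admissible, since it is $M$-Lipschitz, has rank at most $n$, and satisfies $\sigma_j(F')\le M/j\le s_j$ for $j\le n$. So in all cases $MD\le80n\kappa^2$.

If $M=m$, take $j=n$ in (5). Otherwise take $j\le n$ with $js_j=M$. Either way, $\mathcal N\le3n+80n\kappa^2$. ∎

## 4 Applications

We apply the results to saddle point problems and to Schatten classes.

**Example 1** Consider
$$\min_x\max_y\ f(x)+\Phi(x,y)-g(y),$$
where $f,g$ are proper closed convex functions with $\operatorname{dom}f\times\operatorname{dom}g\subset X$, and $\Phi$ is convex-concave and $C^2$ on the whole space. Suppose that everywhere
$$\|\Phi_{xx}\|\le m,\qquad\|\Phi_{yy}\|\le m,\qquad\sigma_j(\Phi_{xy})\le a_j,$$
with $a_j$ nonincreasing. Take $F=(\nabla_x\Phi,-\nabla_y\Phi)$ and $B=\partial f\times\partial g$. Then (3) holds, and (4) holds with $s_{2j-1}=s_{2j}=m+a_j$. By convexity and concavity, the value (6) bounds the duality gap of the output. So Algorithm 1 reaches duality gap $\varepsilon$ with
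$$O\Big(\ell^2\min_j\{j+D(m+a_j)\}\Big)$$
gradient and proximal evaluations. The coupling may be nonlinear, and its singular vectors may vary. Once $j>1$ is chosen, its norm $a_1$ enters only through $\ell$. Bilinear coupling has $m=0$ and gives the saddle point form of the convex program in [3, Example 1], here with bounded domains.

**Example 2** Consider variational inequalities satisfying (3), with $\|F(0)\|\le MR$ and $\|F'(x)\|_p\le M$ for all $x$. Let $0<p<\infty$, $m\le M$ and $MD\ge1$. Then (4) holds with $s_j=Mj^{-1/p}$.

Both operators used for Theorem 3.2 belong to this class. The skew one has $\|F'\|_p\le n^{1/p}s_n=M$. The other has rank at most $n$ and trace norm at most $M\min\{1,n^{1-1/p}\}$, so it also has $\|F'\|_p\le M$. Evaluating (5), we find that the deterministic complexity in high dimension is
$$(MD)^{p/(p+1)}+\min\big\{mD,\ (MD)^{\min(p,1)}\big\},$$
up to factors $\ell^2$ and constants depending on $p$.

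With no restriction on $m$, the optimal exponent of $1/\varepsilon$ is therefore $\min(p,1)$. For the Frobenius norm, the complexity is $(MD)^{2/3}+mD$ up to logarithms. So, up to logarithms, the $\varepsilon^{-2/3}$ bound of [5] extends to nonlinear monotone operators exactly when $m\lesssim M^{2/3}D^{-1/3}$.
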